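# A SHORT PROOF OF THE O(pn log n) BOUND FOR THE P-COVERAGE PROBLEM ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Van Hoesel and Wagelmans showed that the p-coverage problem on the real line, with n clients, can be solved in O(pn log n) time. We give a short proof of this result. It rests on a recursion with two terms, which says that a site is either closed or open. Stored as differences, the values of the recursion are updated by inserting clients into an ordinary heap and trimming the heap from the top. Separately, we give short proofs of the same authors' theorems on the structure of optimal solutions and on convexity. If all radii are equal, or if every client must be served, a stack can replace the heap and the running time on sorted input is O(pn).*

**OR/MS subject classification:** Analysis of algorithms, computational complexity; Dynamic programming, applications; Facilities/equipment planning, location, discrete: coverage on a line

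## 0. Introduction

Hassin and Tamir (1991) solve the $p$-coverage problem on the real line in $O(n^2)$ time, where $n$ is the number of clients and at most $p$ facilities may be opened. The main result of Van Hoesel and Wagelmans (1991) is an $O(pn\log n)$ algorithm. Their proof passes to a parametric problem by total unimodularity and Lagrangean duality. It then determines how an optimal solution changes at a breakpoint, and moves from one breakpoint to the next while keeping the non-dominated facilities in a balanced tree.

Other approaches are now available. Chen and Wang (2014) obtain subquadratic algorithms for median and coverage problems on the line, building on the work of Aggarwal, Schieber and Tokuyama (1994) on paths with Monge costs. Brank and Hočevar (2026) treat the case without setup costs by Lagrangean optimization. The simplest earlier proof of the $O(pn\log n)$ bound that we know is folklore: it is the usual solution of the contest problem "Base Station Location" (Zhejiang Olympiad in Informatics, 2010). For each position of the next open facility, it minimizes over all positions of the previous one. The values of these candidates keep changing, so that proof needs a segment tree augmented for range additions and range minima.

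In this paper we reverse the roles of the two positions. We process the candidates for the previous facility one at a time, and treat all positions of the next facility together. The minimization then becomes the truncation of a non-decreasing sequence at a constant. No duality, dominance argument, Monge property or range data structure is needed, and the only tool is a heap whose keys never change. Our contribution is this simplification; the time bound is not new.

Two ingredients are borrowed. Van Hoesel and Wagelmans already store dynamic programming values as differences, although they take them along the other index. Inserting items and then discarding from the top until a capacity is respected is familiar from the scheduling algorithm of Moore (1968), and the "slope trick" of programming contests uses heaps in a similar way.

Section 1 fixes the notation, and Section 2 contains the whole proof of the $O(pn\log n)$ bound. In Section 3 we prove Theorems 1 and 2 of Van Hoesel and Wagelmans, on which the algorithm no longer depends. Section 4 recovers the $O(pn)$ bound for two special cases, and Section 5 concludes.

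## 1. Problem description

We are given points $v_1<\dots<v_n$ on the line, in this order, and an integer $p$ with $1\le p\le n$. Each point is both a client and a site for a facility, and we refer to clients and sites by their indices. Opening site $j$ costs $c_j\ge0$. Client $i$ has a radius $r_i\ge0$ and is *covered* if some open site $j$ satisfies $|v_i-v_j|\le r_i$. An uncovered client costs $b_i>0$. The *$p$-coverage problem* asks for a set of at most $p$ open sites of minimum total cost. The *relaxed problem* has no bound on the number of open sites. Additions, subtractions and comparisons take unit time.

The sites that cover client $i$ form a non-empty interval $\{f(i),\dots,l(i)\}$. Binary search finds all these intervals in $O(n\log n)$ time. In $O(n)$ further time we list the clients by their value of $f$, and also by their value of $l$.

## 2. Solving the p-coverage problem

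For $q\ge0$, $0\le h\le n$ and $1\le j\le n+1$, define

> $V_q(h,j)$ = the minimum cost if at most $q$ of the sites $1,\dots,h$ may be opened, and only the clients with $f(i)\le h$ and $l(i)<j$ are present.

Put $Z_q(j)=V_q(n,j)$. This is the optimal value for the clients with $l(i)<j$, and our goal is $Z_p(n+1)$. These clients all have $f(i)\le j-1$, and no site from $j$ onwards covers any of them. Hence

$$V_q(h,j)=Z_q(j)\qquad\text{if } h\ge j-1. \tag{1}$$

The initial values are $V_q(0,j)=0$ and $Z_0(j)=\sum_{l(i)<j}b_i$.

**Lemma 1** For $q\ge1$, $h\ge1$ and all $j$,

$$V_q(h,j)=\min\Big\{\,V_q(h-1,j)+\sum_{i:\ f(i)=h,\ l(i)<j}b_i\ ,\quad c_h+Z_{q-1}(h)\Big\}. \tag{2}$$

**Proof** Let $j>h$. If site $h$ is closed, the clients present with $f(i)=h$ are uncovered, which gives the first term. If it is open, it covers every client present except those with $l(i)<h$. For those we may open at most $q-1$ of the sites $1,\dots,h-1$, which by (1) gives the second term.

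If $j\le h$, the sum is empty, so by (1) the left side and the first term both equal $Z_q(j)$. The second term is no smaller, because adding clients and allowing fewer facilities cannot lower the cost. □

The second term of (2) does not depend on $j$. We can therefore carry out (2) for all $j$ at once. Give each client an amount $x_i\ge0$ and write

$$X(j)=\sum_{i:\ l(i)<j}x_i ,$$

so that $X(n+1)$ is the total amount. The algorithm has stages $q=1,\dots,p$, and stage $q$ computes $Z_q$ from $Z_{q-1}$. The marks $\tau_i$ serve only to recover a solution.

> **Stage $q$.** Set $x_i:=0$ and $\tau_i:=0$ for all $i$. For $h=1,\dots,n$, let $M=c_h+Z_{q-1}(h)$ and do the following.
>
> (a) Set $x_i:=b_i$ for every client with $f(i)=h$.
>
> (b) While the total amount exceeds $M$, take a client with the largest $l(i)$ among those with $x_i>0$. Lower $x_i$ until it is $0$ or the total is $M$, whichever comes first, and set $\tau_i:=h$.

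**Lemma 2** After iteration $h$, we have $X(j)=V_q(h,j)$ for all $j$. In particular, $X(j)=Z_q(j)$ at the end of the stage.

**Proof** Both sides are $0$ for $h=0$. By induction, step (a) makes $X(j)$ equal to the first term of (2). It remains to show that step (b) replaces $X(j)$ by $\min\{X(j),M\}$.

Step (b) lowers $X(j)$ only after all amounts with $l(i)\ge j$ have become zero, and from then on $X(j)$ is the total. So if $X(j)$ is lowered, it ends at $M$. If it is not lowered, it is at most the final total, which is at most $M$. □

**Theorem 1** The $p$-coverage problem on the real line can be solved in $O(pn\log n)$ time. Within this time one obtains an optimal solution for each of the upper bounds $q=0,\dots,p$.

**Proof** Keep the total amount in a variable, and keep the clients with $x_i>0$ in a heap with key $l(i)$. In one stage each client is inserted once. Each pass through the loop in (b) deletes a client or is the last pass of its iteration, so there are at most $2n$ passes. At the end of the stage, one scan of the clients in order of $l(i)$ gives all values $Z_q(j)=X(j)$ and all values

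$$\pi_q(j)=\max\{\tau_i \mid l(i)<j\}\qquad(\max\emptyset=0).$$

A stage therefore takes $O(n\log n)$ time.

To find a solution attaining $Z_q(j)$, note that the empty set does so if $q=0$. Otherwise let $h=\pi_q(j)$. If $h=0$, then $X(j)$ was never lowered, and the empty set is again optimal. If $h>0$, then $X(j)$ was last lowered in iteration $h$, so

$$Z_q(j)=c_h+Z_{q-1}(h)+\sum_{i:\ f(i)>h,\ l(i)<j}b_i .$$

A client not covered by site $h$ has $l(i)<h$ or $f(i)>h$. Hence adding site $h$ to a solution attaining $Z_{q-1}(h)$ gives a solution attaining $Z_q(j)$. Starting from $j=n+1$, this takes $O(q)$ steps for the bound $q$, and $O(p^2)=O(pn)$ steps for all bounds together. □

The relaxed problem needs only one stage. Lemmas 1 and 2 hold, with the same proofs, when the bound and the subscripts $q$ and $q-1$ are dropped. By (1), the value $Z(h)$ is available at the start of iteration $h$: we have $Z(1)=0$, and for $h>1$,

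$$Z(h)=X(h)=Z(h-1)+\sum_{i:\ l(i)=h-1}x_i .$$

Also by (1), $X(j)$ is not lowered from iteration $j$ onwards. Thus $\pi(j)<j$, and the recovery of a solution terminates. The total time is $O(n\log n)$.

## 3. Decreasing the setup costs

We now turn to the two structural theorems of Van Hoesel and Wagelmans. Both follow from exchanging the tails of two solutions. This is the path-swapping technique of Aggarwal, Schieber and Tokuyama (1994), and we prove the form that we need.

Let $C_\lambda(S)$ be the cost of the set $S$ of open sites when every $c_j$ is replaced by $c_j-\lambda$, which may be negative. We add dummy sites $0$ and $n+1$ to every solution. They cost nothing and are not counted as facilities. An uncovered client has its interval strictly between two consecutive elements $a<d$ of $S$. The total penalty is therefore the sum, over all such pairs, of

$$w(a,d)=\sum_{i:\ a<f(i),\ l(i)<d}b_i .$$

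**Lemma 3** Let $a<d$ be consecutive in $S$, let $a'<d'$ be consecutive in $T$, and suppose $a\le a'<d'\le d$. Let $S'$ consist of $S$ up to $a$ and $T$ from $d'$ onwards. Let $T'$ consist of $T$ up to $a'$ and $S$ from $d$ onwards. Then

$$C_\lambda(S')+C_\lambda(T')\le C_\lambda(S)+C_\lambda(T).$$

**Proof** The setup costs on the two sides agree. The right side minus the left side is thus $w(a,d)+w(a',d')-w(a,d')-w(a',d)$. This is the sum of $b_i$ over the clients with $a<f(i)\le a'$ and $d'\le l(i)<d$, so it is non-negative. □

Let $K$ be an optimal solution of the relaxed problem for $\lambda=0$, with facilities $k(1)<\dots<k(q)$. Put $k(0)=0$ and $k(q+1)=n+1$. For $1\le r\le q+1$, let $P_r$ be the problem of minimizing $C_\lambda$ over the solutions that agree with $K$ from site $k(r)$ onwards. Let $\lambda_r$ be the least $\lambda\ge0$ at which $P_r$ has an optimal solution with more than $q$ facilities. Put $\lambda_r=\infty$ if there is no such value, and put $\lambda_0=\infty$.

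A solution with at most $q$ facilities is never cheaper than $K$ for $\lambda\ge0$. Since the costs are linear in $\lambda$, a finite $\lambda_r$ is the first value at which a feasible solution with more facilities ties with $K$. In particular, $K$ is still optimal for $P_r$ at $\lambda_r$.

**Theorem 2** Let $1\le r\le q+1$ and suppose $\lambda_r<\lambda_{r-1}$. Then at $\lambda=\lambda_r$ problem $P_r$ has an optimal solution with exactly $r$ facilities $\gamma(1)<\dots<\gamma(r)$ to the left of $k(r)$, such that for some $m$ with $0\le m<r$,

$$\gamma(t)=k(t)\ \text{ for } 1\le t\le m,\qquad k(t-1)<\gamma(t)<k(t)\ \text{ for } m<t\le r.$$

**Proof** Fix $\lambda=\lambda_r$. If Lemma 3 is applied with $d\le k(r)$ to two optimal solutions of $P_r$, both new solutions are feasible for $P_r$, and hence both are optimal.

Let $H$ be an optimal solution with more than $q$ facilities. It has at least $r$ facilities to the left of $k(r)$. Let $h(0)<\dots<h(r)$ be its last $r+1$ elements before $k(r)$, where $h(0)$ may be the dummy. Since $h(0)\ge k(0)$ and $h(r)<k(r)$, there is a largest $m$ with $h(m)\ge k(m)$, and $m<r$. Then

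$$k(m)\le h(m)<h(m+1)<k(m+1).$$

By Lemma 3, the solution $G$ that follows $K$ up to $k(m)$ and $H$ from $h(m+1)$ onwards is optimal. Its facilities to the left of $k(r)$ are $\gamma(t)=k(t)$ for $1\le t\le m$ and $\gamma(t)=h(t)<k(t)$ for $m<t\le r$.

The remaining inequality $\gamma(t)>k(t-1)$ holds for $t=m+1$. If it first fails at some $t$ with $m+2\le t\le r$, then

$$k(t-2)<\gamma(t-1)<\gamma(t)\le k(t-1).$$

Lemma 3, applied to $K$ and $G$, shows that the solution following $G$ up to $\gamma(t-1)$ and $K$ from $k(t-1)$ onwards is optimal for $P_r$. It has $q+1$ facilities. It is also feasible, and hence optimal, for the more restricted problem $P_{r-1}$. Thus $\lambda_{r-1}\le\lambda_r$, a contradiction. □

Let $B(q)$ be the minimum cost with exactly $q$ open facilities. Van Hoesel and Wagelmans state the next result for zero setup costs, but this restriction is not needed.

**Theorem 3** $B(q)$ is convex on $\{0,\dots,n\}$.

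**Proof** Let $0<q<n$. Let $S=\{s(0)<\dots<s(q)\}$ attain $B(q-1)$ and let $T=\{t(0)<\dots<t(q+2)\}$ attain $B(q+1)$, dummies included. We have $t(1)\ge s(0)$ and $t(q+1)<s(q)$. The largest $m$ with $t(m+1)\ge s(m)$ therefore satisfies $m<q$ and

$$s(m)\le t(m+1)<t(m+2)<s(m+1).$$

Lemma 3 with $\lambda=0$ gives two solutions with $q$ facilities each, so $2B(q)\le B(q-1)+B(q+1)$. □

## 4. Two special cases

The $O(pn)$ bounds below are due to Hassin and Tamir (1991), and Van Hoesel and Wagelmans derive them as well. Here both follow from one observation.

Suppose that $v_i-r_i$ and $v_i+r_i$ are non-decreasing in $i$. Then so are $f(i)$ and $l(i)$, and two moving pointers find them in $O(n)$ time. Step (a) can insert the clients in order of their indices, so each new client has a key at least as large as all earlier keys. A stack then does the work of the heap, and a stage takes $O(n)$ time. The $p$-coverage problem is solved in $O(pn)$ time and the relaxed problem in $O(n)$ time.

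*Subcase I: all radii are equal.* The observation applies directly.

*Subcase II: all penalties are infinite,* so that every client must be covered. Replace the radii by

$$\rho_i=\min_{1\le k\le n}\{r_k+|v_i-v_k|\}.$$

They are found in $O(n)$ time from the prefix minima of $r_k-v_k$ and the suffix minima of $r_k+v_k$.

The feasible solutions do not change. A set that covers all clients with the new radii does so with the old ones, because $\rho_i\le r_i$. Conversely, if $k$ attains the minimum for $\rho_i$, a facility within $r_k$ of $v_k$ is within $\rho_i$ of $v_i$.

By the triangle inequality, $|\rho_{i+1}-\rho_i|\le v_{i+1}-v_i$. Hence $v_i-\rho_i$ and $v_i+\rho_i$ are non-decreasing, and the observation applies. We run the algorithm with the finite penalty $\beta=1+\sum_jc_j$ for every client. The instance is feasible exactly when the optimal value is less than $\beta$, and in that case the solution found is optimal for it.

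## 5. Concluding remarks

The $O(pn\log n)$ bound follows from recursion (2) and one fact about non-negative amounts: trimming them from the right until their total is at most $M$ truncates every partial sum at $M$. The same procedure handles the relaxed problem and both special cases.

The optimal values need $O(n)$ space, since a stage uses only the values of the preceding one. The table $\pi$ from which the solutions are read needs $O(pn)$ space. We make no claim to the best running time for large $p$, where methods based on Monge paths are designed to avoid the factor $p$.
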